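# Nearly optimal convergence rates of the inertial projection and contraction method for pseudomonotone variational inequality problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Tian and Xu proved that an inertial projection and contraction method converges strongly to the minimum-norm solution of a solvable variational inequality whose operator is pseudomonotone, Lipschitz continuous, and sequentially weakly continuous. Their theorem gives no rate. We replace Lipschitz continuity by uniform continuity and prove a rate for the norm error of the last iterate of the same algorithm, for the usual anchoring parameters. No further assumption on the problem is needed. The rate is computed from two moduli that every such problem possesses and that the algorithm does not use.

In an infinite-dimensional space, and for every pair of moduli, the worst-case error with anchoring parameters $1/(n+1)$ is optimal among deterministic methods up to one logarithmic factor. It is optimal up to a constant on a larger class of problems covered by our theorem. For Lipschitz operators with a Lipschitzian error bound, the optimal order is exactly $n^{-1/2}$, even for monotone problems.

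**MSC:** 47H05; 47J25; 65K15; 90C60

**Keywords:** Variational inequality problem; Projection and contraction method; Pseudomonotone mapping; Minimum-norm solution; Rate of convergence; Lower complexity bound

## 1 Introduction

Throughout the paper, $H$ is a real Hilbert space, $\Omega\subset H$ is nonempty, closed, and convex, and $P_\Omega$ is the metric projection onto $\Omega$. Given $A:H\to H$, the variational inequality problem asks for $x^*\in\Omega$ with

$$\langle Ax^*,x-x^*\rangle\ge 0,\quad\forall x\in\Omega. \tag{1.1}$$

We write $S=VI(\Omega,A)$ for its solution set. This is the zero set of the residual

$$R(x)=\|x-P_\Omega(x-Ax)\|. \tag{1.2}$$

The extragradient method of Korpelevich [1] solves monotone Lipschitz problems with two projections per iteration. Tseng's method [2] needs one, and so does the projection and contraction method of He [3] and Sun [4]. The general guarantee for these methods is weak convergence to an unspecified solution.

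Tian and Xu [5] added to the projection and contraction method an inertial step of Alvarez–Attouch type [6] and an anchoring term that pulls the iterates towards the origin:

$$\begin{cases}
w_n=x_n+\theta_n(x_n-x_{n-1}),\\
y_n=P_\Omega(w_n-\tau_nAw_n),\\
d_n=w_n-y_n-\tau_n(Aw_n-Ay_n),\\
z_n=w_n-\alpha\eta_nd_n,\\
x_{n+1}=(1-\alpha_n-\beta_n)w_n+\beta_nz_n.
\end{cases} \tag{1.3}$$

Here $\tau_n$ comes from an Armijo-type search, and $\theta_n\|x_n-x_{n-1}\|\le\epsilon_n=o(\alpha_n)$. The remaining parameters are specified in Sect. 3.

**Theorem 1.1** ([5, Theorem 3.4]) *If $A$ is pseudomonotone, Lipschitz continuous, and sequentially weakly continuous, and $S\ne\emptyset$, then the sequence (1.3) converges strongly to the minimum-norm solution $p$.*

Strong convergence is also known for related schemes with uniformly continuous operators [7], with quasimonotone operators [8], and without generalized monotonicity [9], each under its own supplementary conditions.

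The rates in norm that we know of require more of the problem. Linear rates hold under strong pseudomonotonicity [10]. An error bound [11], or more generally a modulus of regularity [12], gives a rate of convergence to some solution. The closest work to our upper bound is that of Barros, Guigues, Behling, and Santos [13], who derive rates for Halpern iterations with projection-type operators under Hölder error bounds. These assumptions can fail in the setting of Theorem 1.1, for instance for an injective, compact, monotone linear operator on an infinite-dimensional space.

The proof in [5] gives no rate for two reasons. It passes to weakly convergent subsequences, and it bounds the effect of inertia by $\epsilon_n/\alpha_n$, which may tend to zero arbitrarily slowly.

In this paper we show how fast (1.3) converges and how much faster any deterministic method could be. We describe a problem by two concave moduli $\omega$ and $\psi$ such that

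$$\|Ax-Ay\|\le\omega(\|x-y\|),\qquad \langle p,p-x\rangle\le\tfrac14\|x-p\|^2+\psi(R(x)).$$

Such moduli exist for every problem in Theorem 1.1, even if $A$ is only uniformly continuous. Define $\Phi(t)=\psi(\omega(s))$, where $s>0$ solves $s^2=t\,\psi(\omega(s))$. Our results are the following.

1. With $\alpha_n=1/(n+1)$ and $\epsilon_n=O(\alpha_n)$, the unchanged algorithm satisfies
$$\|x_n-p\|^2\le C\,\Phi(1/n).$$
Once the moduli exist, the only monotonicity needed is $\langle Ax,x-p\rangle\ge0$ on $\Omega$.

2. Let $\dim H=\infty$, and fix any moduli $\omega,\psi$. Every deterministic method with $n$ steps has squared error at least
$$c\,\Phi\Big(\frac1{n\log^2(n+1)}\Big)$$
on some pseudomonotone, sequentially weakly continuous problem with these moduli. On the larger class in item 1, the lower bound is $c\,\Phi(1/n)$.

3. Let $\dim H=\infty$. For firmly nonexpansive operators with $\operatorname{dist}(x,S)\le2R(x)$ and $\|p\|\le1$, no deterministic method with $n$ steps guarantees an error below $1/(3\sqrt n)$. Algorithm (1.3) attains this order.

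We borrow several tools. The inequality defining $\psi$ is a variational source condition, a notion from regularization theory [14]. That such conditions hold automatically under weak closedness assumptions was shown for inverse problems by Flemming [15]. Our treatment of inertia adapts the positive-part estimate of [6]; see also [16]. The lower bounds use the resisting oracle of Nemirovsky and Yudin [17] in the zero-chain form of [18]. Our contribution there is the construction of the operators.

Section 2 collects the background. Section 3 proves the convergence theorem and states the lower bounds, which are proved in Sect. 4 by three examples.

## 2 Preliminaries

We write $\to$ for strong convergence and $\rightharpoonup$ for weak convergence, and we put $t_+=\max\{t,0\}$.

**Definition 2.1** An operator $A:H\to H$ is called

- (i) *pseudomonotone on $\Omega$* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$ for all $x,y\in\Omega$;
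- (ii) *firmly nonexpansive* if $\langle Ax-Ay,x-y\rangle\ge\|Ax-Ay\|^2$ for all $x,y\in H$;
- (iii) *sequentially weakly continuous on $\Omega$* if $y_k\in\Omega$ and $y_k\rightharpoonup z$ imply $Ay_k\rightharpoonup Az$.

A point $p\in\Omega$ is a *Minty solution* if $\langle Ax,x-p\rangle\ge0$ for all $x\in\Omega$.

A firmly nonexpansive operator is monotone and 1-Lipschitz. We use the standard characterization of the projection,

$$\langle x-P_\Omega x,\;y-P_\Omega x\rangle\le0,\quad\forall x\in H,\ y\in\Omega. \tag{2.1}$$

**Lemma 2.2** ([19]) *If $A$ is continuous, every Minty solution belongs to $S$. If $A$ is also pseudomonotone on $\Omega$, then $S$ is the set of Minty solutions, and hence is closed and convex.*

**Lemma 2.3** (cf. [20]) *Put $R_\tau(x)=\|x-P_\Omega(x-\tau Ax)\|$. For $x\in H$ and $0<\sigma<\tau$,*

$$R_\sigma(x)\le R_\tau(x),\qquad R_\tau(x)/\tau\le R_\sigma(x)/\sigma.$$

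*Proof* Let $u=x-P_\Omega(x-\sigma Ax)$ and $v=x-P_\Omega(x-\tau Ax)$. Two applications of (2.1) give $\langle u/\sigma-v/\tau,u-v\rangle\le0$. By the Cauchy–Schwarz inequality,

$$(\|u\|-\|v\|)(\|u\|/\sigma-\|v\|/\tau)\le0.$$

Since $\sigma<\tau$, both assertions follow. □

**Lemma 2.4** ([21]) *Let $V_n\ge0$ satisfy $V_{n+1}\le(1-t_n)V_n+t_n\delta_n$ for all large $n$, where $t_n\in(0,1)$, $\sum t_n=\infty$, and $\limsup\delta_n\le0$. Then $V_n\to0$.*

**Definition 2.5** A *modulus* is a continuous, concave, nondecreasing function $f:[0,\infty)\to[0,\infty)$ with $f(0)=0$ and $f(s)>0$ for $s>0$.

A composition of moduli is a modulus. Since $f(s)/s$ is nonincreasing,

$$\min\{1,c\}f(s)\le f(cs)\le\max\{1,c\}f(s),\quad c,s\ge0. \tag{2.2}$$

If a number $C_\delta\ge1$ is given for each $\delta>0$, then

$$f(s)=\inf_{\delta>0}(\delta+C_\delta s) \tag{2.3}$$

is a modulus.

**Lemma 2.6** *Let $\omega,\psi$ be moduli and $\chi=\psi\circ\omega$. For $t>0$, the equation $s^2=t\chi(s)$ has a unique positive root $s_t$. The function $\Phi(t)=\chi(s_t)$ is nondecreasing, tends to $0$ as $t\downarrow0$, and satisfies*

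$$\min\{1,c\}\Phi(t)\le\Phi(ct)\le\max\{1,c\}\Phi(t),\quad c>0, \tag{2.4}$$

$$\chi(s)\le\Phi(t)+s^2/t,\quad s\ge0. \tag{2.5}$$

*Proof* The function $s/\chi(s)$ is positive and nondecreasing, so $s^2/\chi(s)$ increases strictly and continuously from $0$ to $\infty$. Thus $s_t$ exists, is unique, increases with $t$, and tends to $0$ with $t$.

Consequently $\Phi$ is nondecreasing, while $\Phi(t)/t=(\chi(s_t)/s_t)^2$ is nonincreasing. This gives (2.4). Finally, $\chi(s)\le\Phi(t)$ for $s\le s_t$, and $\chi(s)\le s^2/t$ for $s\ge s_t$. □

From now on, $\chi$ and $\Phi$ denote the functions that Lemma 2.6 associates with $\omega$ and $\psi$.

## 3 Main results

Let $\omega$ and $\psi$ be moduli. We consider problems that satisfy the following conditions.

- **(C1)** $\|Ax-Ay\|\le\omega(\|x-y\|)$ for all $x,y\in H$.
- **(C2)** $p$ is a Minty solution.
- **(C3)** $\langle p,p-x\rangle\le\frac14\|x-p\|^2+\psi(R(x))$ for all $x\in H$.

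Then $p\in S$ by Lemma 2.2. For $z\in S$, condition (C3) gives $\|z\|^2\ge\|p\|^2+\frac12\|z-p\|^2$. Hence $p$ is the unique solution of minimum norm.

The first lemma shows that these conditions add nothing to the hypotheses of Theorem 1.1.

**Lemma 3.1** *Let $A$ be uniformly continuous on $H$, and pseudomonotone and sequentially weakly continuous on $\Omega$. Let $S\neq\emptyset$ and $p=P_S0$. Then (C1)–(C3) hold for some moduli $\omega,\psi$.*

*Proof* By uniform continuity and subdivision of segments, for each $\delta>0$ there is $C_\delta\ge1$ with $\|Ax-Ay\|\le\delta+C_\delta\|x-y\|$. Formula (2.3) gives (C1), and Lemma 2.2 gives (C2).

For (C3), again by (2.3), it suffices to find for each $\delta>0$ a constant $C_\delta\geq1$ such that

$$\langle p,p-x\rangle-\tfrac14\|x-p\|^2\le\delta+C_\delta R(x),\quad\forall x\in H.$$

If there is none, then there are points $u_k$ with

$$\langle p,p-u_k\rangle-\tfrac14\|u_k-p\|^2>\delta+kR(u_k).$$

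The left-hand side is positive and at most $\|p\|^2$. Therefore $\|u_k-p\|\le4\|p\|$ and $R(u_k)\to0$. Pass to a subsequence with $u_k\rightharpoonup z$. Then $\langle p,p-z\rangle\ge\delta$, so $z\notin S$, because $p=P_S0$.

Put $v_k=P_\Omega(u_k-Au_k)$. We have $v_k-u_k\to0$, $Av_k-Au_k\to0$, and $v_k\rightharpoonup z\in\Omega$. From (2.1),

$$\liminf_{k\to\infty}\langle Av_k,x-v_k\rangle\ge0,\quad\forall x\in\Omega. \tag{3.1}$$

Since $z\notin S$, Lemma 2.2 provides $\bar x\in\Omega$ with $\langle A\bar x,z-\bar x\rangle>0$. Fix $x\in\Omega$, and choose $t\in(0,1)$ so small that $x^t=(1-t)\bar x+tx$ satisfies $\langle Ax^t,z-x^t\rangle>0$. For large $k$ we have $\langle Ax^t,v_k-x^t\rangle>0$, and pseudomonotonicity yields

$$(1-t)\langle Av_k,\bar x-v_k\rangle+t\langle Av_k,x-v_k\rangle\le0.$$

Together with (3.1), this shows that $\langle Av_k,x-v_k\rangle\to0$ for every $x\in\Omega$. Subtract the same relation for $x=z$ and use $Av_k\rightharpoonup Az$. We obtain $\langle Az,x-z\rangle=0$ for all $x\in\Omega$, which contradicts $z\notin S$. □

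We now state the method in full. It is the algorithm of [5], except that the starting points are arbitrary and condition (b) is weaker.

**Algorithm 1** Fix $\gamma>0$, $l,\mu,\theta\in(0,1)$, $\alpha\in(0,2)$, and $x_0,x_1\in H$. Generate $\{x_n\}$ by (1.3), where:

- (a) $\alpha_n\in(0,1)$, $\alpha_n\to0$, and $\sum\alpha_n=\infty$;
- (b) $\epsilon_n\ge0$ and $\epsilon_n^2=o(\alpha_n)$;
- (c) $0\le\theta_n\le\theta$ and $\theta_n\|x_n-x_{n-1}\|\le\epsilon_n$;
- (d) $\tau_n$ is the largest $\tau\in\{\gamma,\gamma l,\gamma l^2,\dots\}$ for which $y=P_\Omega(w_n-\tau Aw_n)$ satisfies
$$\tau\|Aw_n-Ay\|\le\mu\|w_n-y\|; \tag{3.2}$$
- (e) $\eta_n=\langle w_n-y_n,d_n\rangle/\|d_n\|^2$ if $d_n\ne0$, and $\eta_n=0$ otherwise;
- (f) $\beta_n\in[a,b]\subset(0,1)$.

Two lemmas describe a single iteration. We write $r_n=\|w_n-y_n\|$ and $g_n=\eta_nd_n$.

**Lemma 3.2** *Under (C1), the search in (d) terminates. Moreover,*

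$$\psi(R(w_n))\le K\big(\chi(r_n)+r_n^2\big), \tag{3.3}$$

*where $K$ depends only on $\omega,\psi,\gamma,l,\mu$.*

*Proof* Abbreviate $R_\tau=R_\tau(w_n)$. If $\tau\le\gamma$ is rejected, then (C1) and Lemma 2.3 give

$$\omega(R_\tau)>\mu R_\tau/\tau\ge\mu R_\gamma/\gamma. \tag{3.4}$$

If all trial values were rejected, we would have $R_\gamma>0$ and $R_\tau<\tau\omega(R_\gamma)/\mu\to0$ along them. This contradicts (3.4).

If $\tau_n=\gamma$, then $R_\gamma=r_n$. Otherwise $\tau=\tau_n/l$ was rejected, and $R_\tau\le r_n/l$ by Lemma 2.3. Then (3.4) and (2.2) give $R_\gamma\le\gamma\omega(r_n)/(\mu l)$.

Also $R(w_n)\le\max\{1,1/\gamma\}R_\gamma$. In both cases, therefore,

$$\psi(R(w_n))\le K_0\max\{\psi(r_n),\chi(r_n)\},\qquad K_0=\max\{1,1/\gamma\}\max\{1,\gamma/(\mu l)\}.$$

For $s\le1$ we have $s\le\omega(s)/\omega(1)$, so $\psi(s)\le\max\{1,1/\omega(1)\}\chi(s)$. For $s\ge1$ we have $\psi(s)\le\psi(1)s^2$. This proves (3.3). □

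**Lemma 3.3** (cf. [3, 5]) *Under (C1) and (C2),*

$$\langle w_n-p,g_n\rangle\ge\|g_n\|^2,\qquad\|g_n\|\ge\frac{1-\mu}{1+\mu}\,r_n. \tag{3.5}$$

*Proof* By (3.2), $\langle w_n-y_n,d_n\rangle\ge(1-\mu)r_n^2$ and $\|d_n\|\le(1+\mu)r_n$. If $d_n=0$, then $r_n=0$ and (3.5) is trivial. Otherwise $\eta_n>0$ and $\|g_n\|=\langle w_n-y_n,d_n\rangle/\|d_n\|$, which gives the second inequality.

By (2.1) and (C2),

$$\langle y_n-p,d_n\rangle=\langle y_n-p,w_n-\tau_nAw_n-y_n\rangle+\tau_n\langle Ay_n,y_n-p\rangle\ge0.$$

Hence $\langle w_n-p,d_n\rangle\ge\langle w_n-y_n,d_n\rangle=\eta_n\|d_n\|^2$. Multiplying by $\eta_n$ gives the first inequality. □

**Theorem 3.4** *Assume (C1)–(C3), and let $\{x_n\}$ be generated by Algorithm 1. Then $x_n\to p$. If in addition*

$$\frac1{\alpha_{n+1}}-\frac1{\alpha_n}\le1\ \text{ for all }n,\qquad\epsilon_n=O(\alpha_n), \tag{3.6}$$

*then*

$$\|x_n-p\|^2\le C\,\Phi(\alpha_n),\quad\forall n\ge1. \tag{3.7}$$

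*The constant $C$ depends only on $\omega$, $\psi$, $\|x_0\|$, $\|x_1\|$, the numbers $\gamma,l,\mu,\theta,\alpha,a,b$, and the sequences $\{\alpha_n\}$, $\{\epsilon_n\}$.*

*Proof* The proof consists of four claims. All constants, and the index $n_0$ beyond which the estimates hold, depend only on the data listed in the statement.

**Claim 1.** *The norm $\|p\|$, and $\|x_n-p\|$ for each fixed $n$, are bounded in terms of these data.*

Since $R(p)=0$ and $P_\Omega$ is nonexpansive, $R(0)\le2\|p\|+\omega(\|p\|)$. Taking $x=0$ in (C3) gives

$$\tfrac34\|p\|^2\le\psi\big(2\|p\|+\omega(\|p\|)\big).$$

Moduli grow at most linearly, so this bounds $\|p\|$.

Put $\rho_n=\alpha\beta_n\in[\alpha a,\alpha b]\subset(0,2)$. The update reads

$$x_{n+1}=w_n-\rho_ng_n-\alpha_nw_n. \tag{3.8}$$

By (3.5), $\|w_n-\rho_ng_n-p\|\le\|w_n-p\|$. Therefore

$$\|x_{n+1}-p\|\le2\|w_n-p\|+\|p\|\le2\|x_n-p\|+2\epsilon_n+\|p\|,$$

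and the claim follows by induction.

**Claim 2.** *There are $\nu\in(0,1]$, $C_1$, and $n_0$ such that, for $n\ge n_0$,*

$$\|x_{n+1}-p\|^2+\nu\|x_{n+1}-w_n\|^2\le\big(1-\tfrac43\alpha_n\big)\|w_n-p\|^2+C_1\alpha_n\Phi(\alpha_n). \tag{3.9}$$

Choose $\nu\in(0,1]$ with $(1+\nu)^2\alpha b<2$. By (3.8), the left-hand side of (3.9) equals

$$(1-2\alpha_n)\|w_n-p\|^2+2\alpha_n\langle p,p-w_n\rangle-2\rho_n\langle w_n-p,g_n\rangle+(1+\nu)\|\rho_ng_n+\alpha_nw_n\|^2.$$

Young's inequality bounds the last term by

$$(1+\nu)^2\rho_n^2\|g_n\|^2+\frac8\nu\alpha_n^2\big(\|w_n-p\|^2+\|p\|^2\big).$$

Set

$$c_1=\alpha a\big(2-(1+\nu)^2\alpha b\big)\Big(\frac{1-\mu}{1+\mu}\Big)^2>0.$$

Using (3.5), (C3), and (3.3), we see that the left-hand side of (3.9) is at most

$$\Big(1-\frac32\alpha_n+\frac8\nu\alpha_n^2\Big)\|w_n-p\|^2+2K\alpha_n\big(\chi(r_n)+r_n^2\big)-c_1r_n^2+\frac8\nu\alpha_n^2\|p\|^2. \tag{3.10}$$

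Let $\Lambda=\max\{1,4K/c_1\}$. Applying (2.5) with $t=\Lambda\alpha_n$, and then (2.4), we get

$$2K\alpha_n\chi(r_n)\le2K\Lambda\alpha_n\Phi(\alpha_n)+\frac{c_1}2r_n^2.$$

Choose $n_0$ so that $2K\alpha_n\le c_1/2$ and $8\alpha_n/\nu\le1/6$ for $n\ge n_0$. Then the total coefficient of $r_n^2$ in (3.10) is nonpositive, and that of $\|w_n-p\|^2$ is at most $1-\frac43\alpha_n$. Finally, $\alpha_n\le\Phi(\alpha_n)/\Phi(1)$ by (2.4), which takes care of the last term. This proves (3.9).

**Claim 3.** *Put $\Gamma_n=\|x_n-p\|^2$, $v_n=\|x_n-x_{n-1}\|$, $T=\frac{1+\theta}{1-\theta}$, and*

$$D_n=\Gamma_n-\Gamma_{n-1}+\frac\nu2v_n^2,\qquad V_n=\Gamma_n+\frac\nu2v_n^2+T(D_n)_+.$$

*After enlarging $n_0$, we have*

$$V_{n+1}\le\big(1-\tfrac54\alpha_n\big)V_n+C_2\big(\alpha_n\Phi(\alpha_n)+\epsilon_n^2\big),\quad n\ge n_0. \tag{3.11}$$

Condition (c) gives $\|w_n-x_n\|=\theta_nv_n\le\epsilon_n$. Hence

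$$\begin{aligned}
\|w_n-p\|^2&=\Gamma_n+\theta_n(\Gamma_n-\Gamma_{n-1})+\theta_n(1+\theta_n)v_n^2\le\Gamma_n+\theta(D_n)_++2\epsilon_nv_n,\\
\tfrac43\|w_n-p\|^2&\ge\tfrac54\Gamma_n-20\epsilon_n^2,\\
\|x_{n+1}-w_n\|^2&\ge\tfrac12v_{n+1}^2-\epsilon_n^2.
\end{aligned}$$

The second line uses $(s+t)^2\le\frac{16}{15}s^2+16t^2$. Substituting these estimates in (3.9) yields $D_{n+1}\le G_n-\frac54\alpha_n\Gamma_n$, where

$$G_n=\theta(D_n)_++2\epsilon_nv_n+21\epsilon_n^2+C_1\alpha_n\Phi(\alpha_n)\ge0.$$

In particular $(D_{n+1})_+\le G_n$, and so

$$V_{n+1}=\Gamma_n+D_{n+1}+T(D_{n+1})_+\le\big(1-\tfrac54\alpha_n\big)\Gamma_n+(1+T)G_n.$$

Now $(1+T)\theta=T-1$ and $2(1+T)\epsilon_nv_n\le\frac\nu4v_n^2+\frac4\nu(1+T)^2\epsilon_n^2$. Thus

$$V_{n+1}\le\big(1-\tfrac54\alpha_n\big)\Gamma_n+\frac\nu4v_n^2+(T-1)(D_n)_++C_2\big(\alpha_n\Phi(\alpha_n)+\epsilon_n^2\big).$$

This implies (3.11) as soon as $\frac54\alpha_n\le\min\{\frac12,\frac1T\}$.

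**Claim 4.** *We have $x_n\to p$, and (3.6) implies (3.7).*

Since $\Phi(\alpha_n)+\epsilon_n^2/\alpha_n\to0$, Lemma 2.4 and (3.11) give $\Gamma_n\le V_n\to0$.

Assume (3.6). Because $\alpha_n\le\Phi(\alpha_n)/\Phi(1)$, the last term of (3.11) is at most $C_3\alpha_n\Phi(\alpha_n)$. Moreover, $\alpha_n\le(1+\alpha_n)\alpha_{n+1}$, so $\Phi(\alpha_n)\le(1+\alpha_n)\Phi(\alpha_{n+1})$ by Lemma 2.6.

Choose $C\ge4C_3$ such that $V_n\le C\Phi(\alpha_n)$ for $1\le n\le n_0$. By Claim 1, $C$ can be chosen with the stated dependence. If $V_n\le C\Phi(\alpha_n)$ for some $n\ge n_0$, then

$$V_{n+1}\le C(1-\alpha_n)\Phi(\alpha_n)\le C(1-\alpha_n^2)\Phi(\alpha_{n+1})\le C\Phi(\alpha_{n+1}).$$

Induction proves (3.7). □

The first condition in (3.6) holds for $\alpha_n=(n+1)^{-r}$ with $0<r\le1$, which includes both choices used in [5]. Combining the theorem with Lemma 3.1 gives the following strengthening of Theorem 1.1.

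**Corollary 3.5** *Let $A$ be uniformly continuous on $H$, and pseudomonotone and sequentially weakly continuous on $\Omega$, with $S\ne\emptyset$. Then Algorithm 1 converges strongly to $p=P_S0$. If $\alpha_n=1/(n+1)$ and $\epsilon_n=O(\alpha_n)$, then*

$$\|x_n-p\|^2=O\big(\Phi(1/n)\big)$$

*for every pair of moduli satisfying (C1) and (C3), and at least one such pair exists.*

**Remark 3.6** Let $\omega(s)=Ls^\sigma$ and $\psi(s)=\kappa s^q$ with $\sigma,q\in(0,1]$. Then $\Phi(t)$ is a constant multiple of $t^{\sigma q/(2-\sigma q)}$. For $\alpha_n=1/(n+1)$ and $\epsilon_n=O(\alpha_n)$, Theorem 3.4 gives

$$\|x_n-p\|=O\big(n^{-\sigma q/(4-2\sigma q)}\big). \tag{3.12}$$

Here are two ways to obtain such a $\psi$.

(i) If $S$ is closed and convex and $p=P_S0$, then (2.1) gives

$$\langle p,p-x\rangle-\tfrac14\|x-p\|^2\le\min\big\{\|p\|^2,\ \|p\|\operatorname{dist}(x,S)\big\}. \tag{3.13}$$

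The left-hand side is negative when $\|x-p\|>4\|p\|$. So an error bound $\operatorname{dist}(x,S)\le\kappa'R(x)^q$ on the ball $\|x-p\|\le4\|p\|$ implies (C3) with exponent $q$. This special case is the counterpart of the Halpern rates in [13].

(ii) No error bound is necessary. Let $\Omega=H$ and $Ax=Q(x-p)$, where $Q$ is bounded, linear, and monotone, and suppose $p=Q^*v$. Then $\langle p,p-x\rangle\le\|v\|R(x)$. The rate is $O(n^{-1/2})$, even if $Q$ is compact.

To compare Algorithm 1 with other methods, it is enough to prove lower bounds for unconstrained problems. We allow the competing methods more than single evaluations of $A$.

**Definition 3.7** An *$n$-step method* is a deterministic procedure for problems with $\Omega=H$. At step $k=1,\dots,n$, it uses the earlier answers to select a finite-dimensional subspace $F_k\subset H$, and it receives the restriction of $A$ to $F_k$. It then returns a point $\hat x\in H$. It may know $n$, $\omega$, and $\psi$, and its memory and other computations are unrestricted.

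When $\Omega=H$, one iteration of Algorithm 1, including the whole line search, takes two steps. They use the subspaces $\operatorname{span}\{w_n\}$ and $\operatorname{span}\{w_n,Aw_n\}$.

**Theorem 3.8** *Let $\dim H=\infty$, $\Omega=H$, and $n\ge1$. Let $\omega,\psi$ be moduli, and fix an $n$-step method.*

*(i) There is a pseudomonotone, sequentially weakly continuous operator satisfying (C1)–(C3) for which*

$$\|\hat x-p\|^2\ge\frac1{108}\,\Phi\Big(\frac1{432\,n\log^2(n+1)}\Big).$$

*(ii) There is a sequentially weakly continuous operator satisfying (C1)–(C3), with every solution a Minty solution, for which*

$$\|\hat x-p\|^2\ge\frac1{64}\,\Phi(1/n).$$

*(iii) There is a firmly nonexpansive, sequentially weakly continuous operator with $S\ne\emptyset$ and $\operatorname{dist}(x,S)\le2R(x)$ on $H$, such that $p=P_S0$ satisfies*

$$\|p\|\le1,\qquad\|\hat x-p\|\ge\frac1{3\sqrt n}.$$

**Remark 3.9** Run Algorithm 1 with $x_0=x_1=0$, $\alpha_n=1/(n+1)$, and a fixed sequence $\epsilon_n=O(\alpha_n)$. The constant in (3.7) is then uniform over all problems with given $\omega,\psi$. For $\dim H=\infty$, Theorem 3.8 and (2.4) show that its worst-case error is

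- within a factor $O(\log(n+1))$ of the best possible on the pseudomonotone, sequentially weakly continuous problems with these moduli;
- of the best possible order $\Phi(1/n)^{1/2}$ on all problems satisfying (C1)–(C3);
- of the best possible order $n^{-1/2}$ on the 1-Lipschitz pseudomonotone problems with $\|p\|\le1$ and $\operatorname{dist}(x,S)\le2R(x)$, and on the monotone problems among them.

If $A$ is $L$-Lipschitz, every $\tau\le\mu/L$ satisfies (3.2), so the number of trials per iteration is bounded. In that case these comparisons also hold when individual evaluations of $A$ are counted.

## 4 Worst-case examples

This section proves Theorem 3.8. Two lemmas reduce the task to constructions in finite dimensions, and three examples then supply its three parts.

We use coordinates $\xi=(\xi_0,\xi_1,\dots,\xi_N)$ on $\mathbb R^{N+1}$. A continuous map $B:\mathbb R^{N+1}\to\mathbb R^{N+1}$ is a *chain map* if, for $0\le k<N$,

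$$\xi_i=0\ \text{ for all }i>k\quad\Longrightarrow\quad B_i(\xi)=0\ \text{ for all }i>k+1. \tag{4.1}$$

An orthonormal system $e_0,\dots,e_N$ in $H$ defines the isometry $E\xi=\sum_i\xi_ie_i$. The operator $EBE^*$ is sequentially weakly continuous, because $E^*$ has finite rank.

**Lemma 4.1** (cf. [17, 18]) *Let $\dim H=\infty$, let $B$ be a chain map, and let $n<N$. For every $n$-step method there is an orthonormal system such that the output for $A=EBE^*$ is orthogonal to $e_{n+1},\dots,e_N$.*

*Proof* Fix a unit vector $e_0$. When the method selects $F_k$, choose a unit vector $e_k$ orthogonal to $F_1,\dots,F_k$ and to $e_0,\dots,e_{k-1}$. Answer with the map

$$x\longmapsto\sum_{i=0}^kB_i\big(\langle x,e_0\rangle,\dots,\langle x,e_{k-1}\rangle,0,\dots,0\big)e_i,\quad x\in F_k.$$

Once $\hat x$ is returned, complete the system with vectors $e_{n+1},\dots,e_N$ orthogonal to $\hat x$ and to all the $F_k$. Each $F_k$ is then orthogonal to every $e_i$ with $i\ge k$. By (4.1), all the answers agree with $EBE^*$. □

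**Lemma 4.2** *Let $\dim H=\infty$ and $n<N$. Let $B$ be a 1-Lipschitz chain map whose zero set $Z$ is nonempty, closed, and convex. Suppose that, for all $\xi$ and all $\zeta\in Z$,*

$$\tfrac14\min\{1,\operatorname{dist}(\xi,Z)\}\le\|B\xi\|\le\tfrac12,\qquad\langle B\xi,\xi-\zeta\rangle\ge0. \tag{4.2}$$

*Suppose also that $\xi^*=P_Z0$ satisfies*

$$\|\xi^*\|^2\le M,\qquad\sum_{i>n}(\xi_i^*)^2\ge cM \tag{4.3}$$

*for some $M\ge1$ and $c>0$.*

*Then, for any moduli $\omega,\psi$ and any $n$-step method, there is a sequentially weakly continuous operator $A$ satisfying (C1)–(C3) with $\Omega=H$ for which*

$$\|\hat x-p\|^2\ge\frac c4\,\Phi\Big(\frac1{4M}\Big).$$

*Every solution of this problem is a Minty solution, and $A$ is pseudomonotone if $B$ is.*

*Proof* Let $h>0$ solve $\chi(h)=4Mh^2$, so that $\chi(h)=\Phi(1/(4M))$. Apply Lemma 4.1 to the chain map $\xi\mapsto\omega(h)B(\xi/h)$. It gives the operator

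$$Ax=\omega(h)\,EB(E^*x/h).$$

Its solution set is $S=\{x:E^*x\in hZ\}$. Therefore $p=P_S0=hE\xi^*$ and $\operatorname{dist}(x,S)=h\operatorname{dist}(E^*x/h,Z)$.

The quantity $\langle Ax,y-x\rangle$ is a positive multiple of the corresponding quantity for $B$ at $E^*x/h$ and $E^*y/h$. Thus all solutions are Minty solutions, and pseudomonotonicity is inherited.

Condition (C1) follows from (4.2), the Lipschitz property, and (2.2):

$$\|Ax-Ay\|\le\omega(h)\min\{1,\|x-y\|/h\}\le\omega(\|x-y\|).$$

For (C3), put $\delta=\min\{1,\operatorname{dist}(x,S)/h\}$. By (4.2), $R(x)=\|Ax\|\ge\delta\omega(h)/4$. We also have $\|p\|^2\le Mh^2$ and $\|p\|\le Mh$. Hence (3.13) and (2.2) give

$$\langle p,p-x\rangle-\tfrac14\|x-p\|^2\le Mh^2\delta=\frac\delta4\psi(\omega(h))\le\psi\Big(\frac{\delta\omega(h)}4\Big)\le\psi(R(x)).$$

Finally, Lemma 4.1 and (4.3) yield

$$\|\hat x-p\|^2\ge h^2\sum_{i>n}(\xi_i^*)^2\ge cMh^2=\frac c4\,\Phi\Big(\frac1{4M}\Big).\qquad\square$$

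In the first two examples, $B$ does not depend on $\xi_0$ and $B_0=0$. We omit this coordinate and work in $\mathbb R^N$.

**Example 4.3** (Proof of Theorem 3.8(i)) Let $N=3n$ and

$$F(t,\xi)=\sum_{i=1}^N(t-i+1)_+^2\exp(-\xi_i),\quad t>0,\ \xi\in\mathbb R^N.$$

The function $F$ is continuously differentiable, $\partial_tF>0$, and $F(\cdot,\xi)$ increases from $0$ to $\infty$. By the implicit function theorem, the equation $F(t(\xi),\xi)=1$ defines a continuously differentiable function $t(\xi)$. Put

$$\lambda_i(\xi)=(t(\xi)-i+1)_+^2\exp(-\xi_i),$$

so that $\lambda(\xi)$ is a probability vector. Define

$$Z=\{\xi:t(\xi)\ge N\}=\{\xi:F(N,\xi)\le1\},\qquad B\xi=-\frac13\min\{1,\operatorname{dist}(\xi,Z)\}\,\frac{\lambda(\xi)}{\|\lambda(\xi)\|}.$$

The set $Z$ is closed and convex. It contains $(3\log N,\dots,3\log N)$, because $\sum_{j=1}^Nj^2\le N^3$. It is the zero set of $B$, and the norm bounds in (4.2) hold. Four points remain to be checked.

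*The chain property.* If $\xi_{k+1}=0$, then $(t(\xi)-k)_+^2=\lambda_{k+1}(\xi)\le1$. Thus $t(\xi)\le k+1$, and $\lambda_i(\xi)=0$ for $i>k+1$.

*The Lipschitz constant.* Let a prime denote the derivative in a direction $v\in\mathbb R^N$. With $k_i=2(t(\xi)-i+1)_+\exp(-\xi_i)\ge0$, we have

$$\lambda_i'=k_it'-\lambda_iv_i.$$

Since $\sum_i\lambda_i'=0$, it follows that $t'=\langle\lambda,v\rangle/\sum_jk_j$. Therefore

$$\lambda'=\langle\lambda,v\rangle\pi-(\lambda_iv_i)_{i=1}^N,\qquad\pi_i=\frac{k_i}{\sum_jk_j}.$$

As $\pi$ is a probability vector, $\|\pi\|\le1$, and so $\|\lambda'\|\le2\|\lambda\|\|v\|$. The derivative of $\lambda/\|\lambda\|$ is the component of $\lambda'/\|\lambda\|$ orthogonal to $\lambda$. Hence $\lambda/\|\lambda\|$ is 2-Lipschitz, independently of $N$. The factor $\min\{1,\operatorname{dist}(\cdot,Z)\}$ is 1-Lipschitz and at most $1$, so $B$ is 1-Lipschitz.

*Pseudomonotonicity.* For all $\xi,\zeta$, the inequality $\exp(-s)\ge1-s$ gives

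$$F(t(\xi),\zeta)=\sum_i\lambda_i(\xi)\exp(\xi_i-\zeta_i)\ge1-\langle\lambda(\xi),\zeta-\xi\rangle. \tag{4.4}$$

Suppose that $\langle B\xi,\zeta-\xi\rangle\ge0$. We must show $\langle B\zeta,\zeta-\xi\rangle\ge0$, and we may assume $\zeta\notin Z$.

We first check that $t(\zeta)\le t(\xi)$. This is clear if $\xi\in Z$. If $\xi\notin Z$, then $\langle\lambda(\xi),\zeta-\xi\rangle\le0$, so $F(t(\xi),\zeta)\ge1$ by (4.4), and again $t(\zeta)\le t(\xi)$.

Consequently $F(t(\zeta),\xi)\le1$. Inequality (4.4), with $\xi$ and $\zeta$ exchanged, now gives $\langle\lambda(\zeta),\xi-\zeta\rangle\ge0$, as required. Thus $B$ is pseudomonotone, which also implies the last condition in (4.2).

*The minimum-norm zero.* Put $M=108\,n\log^2(n+1)\geq1$. Since $3n\le(n+1)^2$,

$$\|\xi^*\|^2\le9N\log^2N=27n\log^2(3n)\le M.$$

Every term of $F(N,\xi^*)$ is at most $1$, so $\xi_i^*\ge2\log(N-i+1)$. The indices $n<i\le2n$ alone give

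$$\sum_{i>n}(\xi_i^*)^2\ge4n\log^2(n+1)=M/27.$$

Lemma 4.2 with $c=1/27$ proves part (i). □

**Example 4.4** (Proof of Theorem 3.8(ii)) Let $N=2n$ and $f(s)=\min\{1,2s_+\}$. Define $J:\mathbb R^N\to\mathbb R^N$ and $B$ by

$$J_1(\xi)=-f(1-\xi_1),\qquad J_i(\xi)=-f(\xi_{i-1})f(1-\xi_i)\quad(i\ge2),\qquad B\xi=\frac{J\xi}{4\max\{1,\|J\xi\|\}}.$$

Since $f(0)=0$, $B$ is a chain map. The function $f$ is 2-Lipschitz with values in $[0,1]$, so $J$ is 4-Lipschitz. The vector $4B\xi$ is the projection of $J\xi$ onto the unit ball. Hence $B$ is 1-Lipschitz and $\|B\xi\|\le1/4$.

Let $Z=[1,\infty)^N$. If some coordinate of $\xi$ is smaller than $1/2$, the first such index $i$ satisfies $J_i(\xi)=-1$. Otherwise $J_i(\xi)=-2(1-\xi_i)_+$ for all $i$, and $\|J\xi\|=2\operatorname{dist}(\xi,Z)$. Thus $Z$ is the zero set of $B$, and the norm bounds in (4.2) hold.

Each $J_i(\xi)$ is nonpositive and vanishes when $\xi_i\ge1$. Therefore $\langle B\xi,\xi-\zeta\rangle\ge0$ for $\zeta\in Z$.

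Here $\xi^*=(1,\dots,1)$, so (4.3) holds with $M=2n$ and $c=1/2$. Lemma 4.2 and (2.4) give

$$\|\hat x-p\|^2\ge\frac18\Phi\Big(\frac1{8n}\Big)\ge\frac1{64}\Phi(1/n).\qquad\square$$

**Example 4.5** (Proof of Theorem 3.8(iii)) Let $N=2n$. For $\xi\in\mathbb R^{N+1}$ and $1\le i\le N$, put

$$u_i=1-\xi_0-\xi_i,\qquad m_0=0,\quad m_i=\max\{m_{i-1},u_i\},\qquad\lambda_i=m_i-m_{i-1},$$

and define

$$B\xi=-\tfrac12(m_N,\lambda_1,\dots,\lambda_N).$$

If $\xi_i=0$ for all $i>k$, then $u_{k+1}=\dots=u_N$, so $\lambda_i=0$ for $i>k+1$. Thus $B$ is a chain map.

We have $\lambda_i\ge0$, $m_i-u_i\ge0$, and $\lambda_i(m_i-u_i)=0$. Let $\Delta$ denote the difference of values at two points. These three relations imply $\Delta\lambda_i\,(\Delta m_i-\Delta u_i)\le0$. Since $m_i=\lambda_1+\dots+\lambda_i$, we obtain

$$\begin{aligned}
\langle\Delta B,\Delta\xi\rangle&=\frac12\sum_i\Delta\lambda_i\,\Delta u_i\ge\frac12\sum_i\Delta\lambda_i\,\Delta m_i\\
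&=\frac14\Big((\Delta m_N)^2+\sum_i(\Delta\lambda_i)^2\Big)=\|\Delta B\|^2.
\end{aligned}$$

So $B$ is firmly nonexpansive.

Its zero set is $Z=\{\xi:\xi_0+\xi_i\ge1,\ 1\le i\le N\}$. Adding $m_N$ to the coordinate $\xi_0$ produces a point of $Z$, whence

$$\operatorname{dist}(\xi,Z)\le m_N\le2\|B\xi\|.$$

The point $\xi^*=(N,1,\dots,1)/(N+1)$ satisfies all the constraints of $Z$ with equality. For $\xi\in Z$,

$$\langle\xi^*,\xi-\xi^*\rangle=\frac1{N+1}\sum_{i=1}^N(\xi_0+\xi_i-1)\ge0.$$

Thus $\xi^*=P_Z0$, and $\|\xi^*\|^2=N/(N+1)<1$.

Take $A=EBE^*$ from Lemma 4.1. It inherits firm nonexpansiveness and the error bound, and $p=E\xi^*$. Therefore

$$\|\hat x-p\|^2\ge\frac n{(2n+1)^2}\ge\frac1{9n}.\qquad\square$$

In this last example, the step $x\mapsto x-Ax$ reduces $\operatorname{dist}(x,S)^2$ by at least $\|Ax\|^2\ge\frac14\operatorname{dist}(x,S)^2$. The solution set can therefore be approached at a linear rate. The slower order $n^{-1/2}$ is the cost of selecting the solution of minimum norm.

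## 5 Conclusion

We have strengthened the convergence theorem of Tian and Xu to a last-iterate error estimate. Under the parameter conditions (3.6), it applies to every problem covered by their theorem, and Lipschitz continuity may be replaced by uniform continuity. With $\alpha_n=1/(n+1)$, the algorithm attains the deterministic worst-case optimal rate in infinite dimensions for every pair of moduli, without knowing them. This holds up to a constant under (C1)–(C3), and up to one logarithm for pseudomonotone operators.

The hard problems in Theorem 3.8 depend on the method and on $n$. We have not determined whether the logarithm in part (i) can be removed for general moduli. Nor do we claim that (3.12) is optimal on the smaller class defined by a Hölder error bound when $\sigma q<1$.

## References

1. Korpelevich, G.M.: The extragradient method for finding saddle points and other problems. Èkon. Mat. Metody **12**, 747–756 (1976)
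2. Tseng, P.: A modified forward-backward splitting method for maximal monotone mappings. SIAM J. Control Optim. **38**, 431–446 (2000)
3. He, B.: A class of projection and contraction methods for monotone variational inequalities. Appl. Math. Optim. **35**, 69–76 (1997)
4. Sun, D.F.: A class of iterative methods for solving nonlinear projection equations. J. Optim. Theory Appl. **91**, 123–140 (1996)
5. Tian, M., Xu, G.: Improved inertial projection and contraction method for solving pseudomonotone variational inequality problems. J. Inequal. Appl. (2021). doi:10.1186/s13660-021-02643-6
6. Alvarez, F., Attouch, H.: An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. Set-Valued Anal. **9**, 3–11 (2001)
7. Thong, D.V., Shehu, Y., Iyiola, O.S.: Weak and strong convergence theorems for solving pseudo-monotone variational inequalities with non-Lipschitz mappings. Numer. Algorithms **84**, 795–823 (2020)
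8. Ofem, A.E., Mebawondu, A.A., Ugwunnadi, G.C., Işık, H., Narain, O.K.: A modified subgradient extragradient algorithm-type for solving quasimonotone variational inequality problems with applications. J. Inequal. Appl. **2023**, 73 (2023)
9. Deng, L., Hu, R., Fang, Y.: A linesearch projection algorithm for solving equilibrium problems without monotonicity in Hilbert spaces. arXiv:2006.04022 (2020)
10. Khanh, P.D., Vuong, P.T.: Modified projection method for strongly pseudomonotone variational inequalities. J. Glob. Optim. **58**, 341–350 (2014)
11. Tseng, P.: On linear convergence of iterative methods for the variational inequality problem. J. Comput. Appl. Math. **60**, 237–252 (1995)
12. Kohlenbach, U., López-Acedo, G., Nicolae, A.: Moduli of regularity and rates of convergence for Fejér monotone sequences. Isr. J. Math. **232**, 261–297 (2019)
13. Barros, P., Guigues, V., Behling, R., Santos, L.-R.: New operator designs for Halpern iterations with explicit rates under Hölder error bounds. arXiv:2601.14451 (2026)
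14. Hofmann, B., Kaltenbacher, B., Pöschl, C., Scherzer, O.: A convergence rates result for Tikhonov regularization in Banach spaces with non-smooth operators. Inverse Probl. **23**, 987–1010 (2007)
15. Flemming, J.: Existence of variational source conditions for nonlinear inverse problems in Banach spaces. J. Inverse Ill-Posed Probl. **26**, 277–286 (2018)
16. Maulén, J.J., Fierro, I., Peypouquet, J.: Inertial Krasnoselskii-Mann iterations. arXiv:2210.03791 (2022)
17. Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
18. Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.: Lower bounds for finding stationary points I. Math. Program. **184**, 71–120 (2020)
19. Cottle, R.W., Yao, J.C.: Pseudo-monotone complementarity problems in Hilbert space. J. Optim. Theory Appl. **75**, 281–295 (1992)
20. Gafni, E.M., Bertsekas, D.P.: Two-metric projection methods for constrained optimization. SIAM J. Control Optim. **22**, 936–964 (1984)
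21. Xu, H.K.: Iterative algorithms for nonlinear operators. J. Lond. Math. Soc. **66**, 240–256 (2002)
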